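\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,enumitem,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Rh}{\widehat{\R}}
\newcommand{\Ch}{\widehat{\C}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\jj}{\mathsf{j}}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ty}{type}
\DeclareMathOperator{\SRG}{SRG}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\bfseries Resolvent splitting without quadratic inequalities: a Fredholm alternative for scaled relative graphs without holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

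\begin{document}
\maketitle

\begin{abstract}
Guarantees for resolvent splitting of general operators are usually derived from quadratic inequalities, such as monotonicity or semimonotonicity. We show that no such inequality is needed. Suppose that finitely many operators on a real Hilbert space have resolvents with full domain, and that each scaled relative graph lies in a prescribed closed subset of the Riemann sphere. The complement of each set must be connected and contain the pole of the resolvent; its shape is otherwise arbitrary. We prove that three properties of the resulting class of inclusions are equivalent: primal--dual solutions are always unique; they always exist; and one scheme finds them at a linear rate independent of the dimension. For $0\in Ax+Bx$, these properties hold exactly when the sets prescribed for $A$ and $-B$ are disjoint, even if they interlock. The proof rests on a duality between the secants and the normals of a graph. As a consequence, the graphical criterion for incremental stability of Lipschitz feedback loops needs neither a homotopy nor a chord condition once holes are filled in. For sets with holes, we characterize existence when the resolvents are G\^ateaux differentiable.
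\end{abstract}

\noindent\textbf{Keywords} Splitting methods, Nonmonotone inclusions, Scaled relative graphs, Duality, Incremental stability.

\section{Introduction}

Let $\H$ be a real Hilbert space, and let $A_1,\dots,A_m:\H\rightrightarrows\H$ be operators that are accessed separately, through their resolvents. We ask when the problem
\begin{equation}\label{sum}
\text{find } x\in\H \text{ such that } 0\in A_1x+\dots+A_mx
\end{equation}
can be solved with a guarantee if none of the operators is monotone.

Calcan, Collard, De~Marchi and Lindstrom \cite{CCDL} showed that the algebra of splitting does not depend on monotonicity. Moreau's identity holds for arbitrary operators, and so does Gabay's duality between the Douglas--Rachford method (DR) and ADMM. They also gave a homotopy scheme for two operators with nonexpansive resolvents, whose limit may solve a deformed problem in place of \eqref{sum}. This raises the question of what one must know about the operators to be sure of solving \eqref{sum} itself.

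The answers known to us for general operators rest on quadratic inequalities
\begin{equation}\label{quad}
a\|x-x'\|^2+b\langle x-x',u-u'\rangle+c\|u-u'\|^2\ge0
\end{equation}
between points $(x,u)$ and $(x',u')$ of a graph. They cover hypomonotone and comonotone operators \cite{DP,BMW,AKW} and semimonotone operators \cite{EPLP,ADT}. For subdifferentials, function values give guarantees of another kind; see, for example, \cite{LYCM}.

The scaled relative graph (SRG) of Ryu, Hannah and Yin \cite{RHY} expresses many more hypotheses. It records the gain and angle of each secant as a complex number. Inequality \eqref{quad} confines the SRG to one side of a circle orthogonal to the real axis. A hypothesis such as ``small gain or small angle'' already gives a set that no family of such inequalities describes.

For general shapes, the closest results come from feedback theory \cite{CFS}. Chaffey, Kharitenko, Forni and Sepulchre \cite{CKFS} prove existence and Lipschitz dependence for a loop of two Lipschitz maps. They complete one SRG by vertical chords, and require the two SRGs to stay apart while one is scaled down to zero. Chen, Khong and Sepulchre \cite{CKS} remove the chord condition. They also avoid the homotopy by using a different graph, defined on an extended signal space in which the loop is assumed to be well posed. In finite dimensions, existence can be deduced from invariance of domain, but that argument gives no dimension-free algorithm and fails in Hilbert space.

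\paragraph{Contributions}
Theorem~\ref{thm:main} is a Fredholm alternative for classes defined by closed regions with connected complement. If the regions force uniqueness, then they force existence and dimension-free linear convergence, and conversely. The theorem applies to \eqref{sum} and to more general networks. For two operators the criterion is that the regions of $A_1$ and $-A_2$ be disjoint.

The main tool is Theorem~\ref{thm:duality}. The gradient of the squared residual assigns to each operator a pair of vectors, and hence a point in the plane of its SRG. If that point lies outside the operator's region, then a bounded number of resolvent calls yields a descent step along its graph. For two disjoint regions, at least one operator can always move. Algorithm~\ref{alg} therefore needs neither a quadratic certificate nor a deformation of the problem that preserves well-posedness. Section~\ref{sec:example} gives a pair of regions that no quadratic inequality and no M\"obius homotopy separates.

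Corollary~\ref{cor:feedback} removes the homotopy and chord conditions from the SRG criterion of \cite{CKFS}. Theorem~\ref{thm:holes} determines which holes in a region obstruct existence when the resolvents are differentiable. For two nondegenerate connected regions without holes, in even or infinite dimension, Theorem~\ref{thm:cost} bounds our cost by a fixed power of the cost of any scheme with predetermined coefficients.

Several ingredients have precedents. Deducing surjectivity from a condition on adjoints is the idea of normal solvability \cite{Br}. Complex shifts of nonlinear maps go back to Zarantonello \cite{Za}, who used the numerical range in a fixed complex structure. Lemma~\ref{lem:cont} is a quantitative form of the method of continuity, which also underlies \cite{CKFS}. The new step is to choose the complex structure and the shift from the current residual.

\paragraph{Outline}
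Section~\ref{sec:background} fixes notation. Section~\ref{sec:duality} proves the duality, and section~\ref{sec:scheme} builds the scheme on it. Section~\ref{sec:fredholm} contains the Fredholm alternative. Section~\ref{sec:applications} treats two operators in more detail.

\section{Background}\label{sec:background}

We write $\Ch=\C\cup\{\infty\}$ and $\Rh=\R\cup\{\infty\}$, and use the chordal metric
\[
\chi(z,z')=\frac{|z-z'|}{\sqrt{(1+|z|^2)(1+|z'|^2)}},\qquad \chi(z,\infty)=\frac1{\sqrt{1+|z|^2}}.
\]
Note that $\chi\le1$. The symbol $\dist(z,K)$ denotes the Euclidean distance to $K\cap\C$.

\begin{definition}[Types and the SRG \cite{RHY}]
Let $w=(x,u)\in\H^2$. If $x\neq0$, write $u=ax+v$ with $v\perp x$, and set
\[
\ty(w)=\{a\pm i\|v\|/\|x\|\}.
\]
Set $\ty(0,u)=\{\infty\}$ for $u\ne0$, and $\ty(0,0)=\emptyset$. The set $\SRG(A)$ is the union of $\ty(w-w')$ over $w,w'\in\gra A$.
\end{definition}

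If $x\ne0$ and $z\in\ty(x,u)$, then $\|sx+tu\|=|s+tz|\,\|x\|$ for all real $s,t$. An invertible real substitution $(x,u)\mapsto(ax+bu,cx+du)$ therefore acts on types by the M\"obius map $z\mapsto(c+dz)/(a+bz)$. Inverting an operator and over-relaxing its resolvent are both substitutions of this kind.

A \emph{complex structure} on $\H$ is an orthogonal map $\jj$ with $\jj^2=-I$. If $\dim\H$ is even or infinite, then for each orthonormal pair $(e,e')$ there is one with $\jj e=e'$. Given $\jj$, we write $zx=(\re z)x+(\im z)\jj x$ and define
\[
\ell_z(x,u)=\frac{u-zx}{\sqrt{1+|z|^2}},\qquad \ell_\infty(x,u)=x .
\]
Then $\ell_z\ell_z^*=I$. For $p\in\Rh$ no complex structure is needed, and $\|\ell_pw\|=\chi(p,\ty(w))\|w\|$ for $w\neq0$.

\begin{definition}[Regions and classes]
A \emph{region} is a nonempty closed set $K\subset\Ch$, symmetric under conjugation, together with a \emph{pole} $p\in\Rh\setminus K$. Its \emph{holes} are the components of $\Ch\setminus K$ that do not contain $p$. Its \emph{filling} $\widehat K$ is the union of $K$ with its holes. The class $\Cl(K,p)$ consists of the operators $A$ with
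\[
\SRG(A)\subset K\qquad\text{and}\qquad \ell_p(\gra A)=\H .
\]
\end{definition}

The filling is a region without holes. For $A\in\Cl(K,p)$, the map $\ell_p$ has an inverse $O:\H\to\gra A$ with Lipschitz constant $1/\chi(p,K)$. In particular, $\gra A$ is closed. A \emph{call} to $A$ is an evaluation of $O$. For $p=-1/\gamma$ it is an evaluation of the resolvent $(I+\gamma A)^{-1}$, and for $p=\infty$ it is an evaluation of $A$.

If a resolvent has a nonexpansive selection with full domain, as in \cite{CCDL}, then the selected part of the graph lies in $\Cl(K,-1/\gamma)$ for $K=\{z\in\Ch:|1+\gamma z|\ge1\}$.

\section{A duality between secants and normals}\label{sec:duality}

In this section $\dim\H$ is even or infinite. For $w=(x,u)$ we put $w^\flat=(u,-x)$.

\begin{lemma}\label{lem:geom}
Let $w=(x,u)\ne0$ and $z\in\Ch$.
\begin{enumerate}[label=(\roman*)]
\item For every complex structure, $\|\ell_zw\|\ge\chi(z,\ty(w))\|w\|$. If $z\ne\infty$ and $x\ne0$, then also $\|u-zx\|\ge\dist(z,\ty(w))\|x\|$.
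\item If $z\in\ty(w)$, then $\ell_zw=0$ for some complex structure.
\item If $z\in\ty(w^\flat)$, then $w=\ell_z^*\ell_zw$ for some complex structure.
\end{enumerate}
\end{lemma}
\begin{proof}
Items (i) and (ii) are immediate if $x=0$ or $z=\infty$. Otherwise write $u=ax+v$ with $v\perp x$ and $\|v\|=b\|x\|$. Since $\jj x\perp x$,
\[
\|u-zx\|^2=(a-\re z)^2\|x\|^2+\|v-(\im z)\jj x\|^2\ge\big((a-\re z)^2+(b-|\im z|)^2\big)\|x\|^2 .
\]
Together with $\|w\|^2=(1+a^2+b^2)\|x\|^2$, this proves (i). For (ii), take $\jj x=v/\im z$ if $b>0$, and any $\jj$ otherwise.

For (iii), apply (ii) to $w^\flat$ and $\bar z$. This gives $w=(-\bar zu,u)$ if $z\ne\infty$, and $w=(x,0)$ if $z=\infty$. In both cases $w$ lies in the range of $\ell_z^*$, onto which $\ell_z^*\ell_z$ is the orthogonal projection.
\end{proof}

Item (i) holds for \emph{every} complex structure, although the operator need not respect any of them. We use this to move the pole of a resolvent off the real axis.

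\begin{definition}[Steps]
Let $K$ be a region with pole $p$. A pair $(z,z')$ of points outside $K$ is a \emph{step} if both are finite and $|z'-z|\le\frac13\dist(z,K)$, or if the same holds for $1/z$, $1/z'$ and $1/K$. We denote by $n(z)$ the least number of consecutive steps leading from $p$ to $z$.
\end{definition}

Each point outside $K$ has a neighbourhood in which every ordered pair is a step. Hence, if $K$ has no holes, $n$ is finite on $\Ch\setminus K$ and bounded on its compact subsets.

\begin{lemma}[Continuation]\label{lem:cont}
Let $A\in\Cl(K,p)$, fix a complex structure, and suppose that $n$ steps lead from $p$ to $z$. Given $w\in\gra A$ and $y\in\H$, one can compute with $3^n$ calls a point $w^+\in\gra A$ such that
\[
\|\ell_zw^+-y\|\le\tfrac18\|\ell_zw-y\| .
\]
\end{lemma}
\begin{proof}
For $n=0$, take $w^+=O(y)$. For $n\ge1$, let $(z_-,z)$ be the last step. There is $\alpha\in\C\setminus\{0\}$ such that
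\begin{equation}\label{step}
\|\ell_zd-\alpha\ell_{z_-}d\|\le\tfrac13\|\alpha\ell_{z_-}d\|\qquad\text{whenever }\ty(d)\subset K .
\end{equation}
Indeed, for a step of the first kind and $d=(x,u)$, Lemma~\ref{lem:geom}(i) gives $\|(z-z_-)x\|\le\frac13\|u-z_-x\|$. For a step of the second kind, exchange $x$ and $u$, and note that $\ell_z(x,u)$ is a nonzero complex multiple of $x-z^{-1}u$.

Put $e=\ell_zw-y$. Apply the induction hypothesis at $z_-$, starting from $w$, with target $\ell_{z_-}w-e/\alpha$. It returns $w+d\in\gra A$ with $\|\alpha\ell_{z_-}d+e\|\le\frac18\|e\|$. By \eqref{step},
\[
\|\ell_z(w+d)-y\|=\|e+\ell_zd\|\le\tfrac18\|e\|+\tfrac13\cdot\tfrac98\|e\|=\tfrac12\|e\| .
\]
Three repetitions give the claim.
\end{proof}

\begin{theorem}[Descent along a graph]\label{thm:duality}
Let $K$ have no holes, and let $A\in\Cl(K,p)$ and $w\in\gra A$. Let $r\in\H^2$ and $z\in\ty(r^\flat)\setminus K$. For every $\tau>0$ one can compute with $3^{n(z)}$ calls a point $w^+\in\gra A$ such that
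\[
\langle r,w^+-w\rangle\le-\frac78\tau\|r\|^2\qquad\text{and}\qquad \|w^+-w\|\le\frac{9\tau\|r\|}{8\chi(z,K)} .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:geom}(iii), choose a complex structure with $r=\ell_z^*a$, where $a=\ell_zr$ and $\|a\|=\|r\|$. Apply Lemma~\ref{lem:cont} with $y=\ell_zw-\tau a$. Then $d=w^+-w$ satisfies $\|\ell_zd+\tau a\|\le\frac18\tau\|a\|$. The first inequality follows from $\langle r,d\rangle=\langle a,\ell_zd\rangle$. The second follows from $\chi(z,K)\|d\|\le\|\ell_zd\|\le\frac98\tau\|a\|$.
\end{proof}

\begin{remark}
Under these hypotheses, every Fr\'echet normal $\nu$ to $\gra A$ has $\ty(\nu^\flat)\subset K$. Otherwise, taking $r=-\nu$ and $\tau\to0$ would contradict normality. Thus a region without holes that contains the types of the secants also contains the types of the rotated normals. For the right half-plane, this is the positivity of the coderivative of a maximal monotone operator, due to Poliquin and Rockafellar \cite{PR}.
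\end{remark}

\section{A splitting scheme derived from the duality}\label{sec:scheme}

We use the subspace formulation of Spingarn \cite{Sp}. Let $A_i\in\Cl(K_i,p_i)$ act on $\H_i$, and let $V$ be a closed subspace of $\H_1\oplus\dots\oplus\H_m$. A pair $w=(x,u)$ has blocks $w_i=(x_i,u_i)$. Put
\[
G=\{w: w_i\in\gra A_i\text{ for all }i\},\qquad W=V\times V^\perp .
\]
The problem is to
\begin{equation}\label{P}
\text{find } w\in G\cap W. \tag{$\mathcal P$}
\end{equation}
If all $\H_i=\H$ and $V$ is the diagonal, a solution of \eqref{P} is a solution $x$ of \eqref{sum} together with $u_i\in A_ix$ summing to zero. The \emph{residual} of $w$ is
\[
r(w)=P_{W^\perp}w=(P_{V^\perp}x,\;P_Vu).
\]
Observe that $r(w)^\flat\in W$. For this reason one assumption on $W$ controls both uniqueness and descent.

Let $\delta_i(e_i)=\chi(\ty(e_i),K_i)\|e_i\|$, with $\delta_i(0)=0$. This function is continuous.

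\begin{assumption}\label{ass}
There is $\sigma\in(0,1]$ such that $\sum_i\delta_i(e_i)^2\ge\sigma^2\|e\|^2$ for all $e\in W$.
\end{assumption}

\begin{algorithm}[htb]
\caption{Graph descent}\label{alg}
\begin{algorithmic}[1]
\State Choose $w^0\in G$, for instance by calling each operator at $0$
\For{$k=0,1,\dots$}
\State $r\gets r(w^k)$
\For{$i=1,\dots,m$ in parallel}
\State If $r_i\neq0$, pick $z_i\in\ty(r_i^\flat)$ and set $\chi_i\gets\chi(z_i,K_i)$; otherwise $\chi_i\gets0$
\If{$\chi_i\ge\sigma/2$}
\State $w_i^{k+1}\gets$ the point of Theorem~\ref{thm:duality} for $A_i$, $w_i^k$, $r_i$ and $\tau=\chi_i^2/2$
\Else
\State $w_i^{k+1}\gets w_i^k$
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

\begin{lemma}[Error bound]\label{lem:error}
Under Assumption~\ref{ass}, all $w,w'\in G$ satisfy $\|w-w'\|\le\frac2\sigma\|r(w)-r(w')\|$.
\end{lemma}
\begin{proof}
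Let $d=w-w'$ and $e=P_Wd$. We claim that $\delta_i(e_i)\le\|e_i-d_i\|$. This is clear if $d_i=0$. Otherwise pick $z\in\ty(d_i)\subset K_i$ and a complex structure with $\ell_zd_i=0$, working in $\H_i\oplus\R$ if $\dim\H_i$ is odd. Lemma~\ref{lem:geom}(i) gives $\delta_i(e_i)\le\|\ell_ze_i\|\le\|e_i-d_i\|$.

Hence $\sigma\|e\|\le\|d-e\|=\|r(w)-r(w')\|$, and the triangle inequality finishes the proof.
\end{proof}

\begin{theorem}[Convergence]\label{thm:conv}
Suppose that no $K_i$ has holes, that each $\dim\H_i$ is even or infinite, and that Assumption~\ref{ass} holds. Then \eqref{P} has exactly one solution $w^*$, and Algorithm~\ref{alg} satisfies
\[
\frac\sigma2\|w^k-w^*\|\le\|r(w^k)\|\le\Big(1-\frac38\sigma^2\Big)^{k/2}\|r(w^0)\| .
\]
The number of calls to $A_i$ per iteration is bounded in terms of $K_i$, $p_i$ and $\sigma$ alone.
\end{theorem}
\begin{proof}
Let $r=r(w^k)$ and $d=w^{k+1}-w^k$, and let $\mathcal I$ be the set of updated blocks. For $i\in\mathcal I$, Theorem~\ref{thm:duality} gives
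\[
2\langle r_i,d_i\rangle+\|d_i\|^2\le\Big(-\frac78+\frac{81}{256}\Big)\chi_i^2\|r_i\|^2\le-\frac12\chi_i^2\|r_i\|^2 .
\]
Since $r(w^{k+1})=r+P_{W^\perp}d$ and $r\in W^\perp$, it follows that
\begin{equation}\label{decrease}
\|r(w^{k+1})\|^2\le\|r\|^2-\frac12\sum_{i\in\mathcal I}\chi_i^2\|r_i\|^2 .
\end{equation}
Assumption~\ref{ass}, applied to $r^\flat\in W$, gives $\sum_i\chi_i^2\|r_i\|^2\ge\sigma^2\|r\|^2$. The blocks outside $\mathcal I$ contribute at most $\sigma^2\|r\|^2/4$ to this sum. This proves the rate.

Theorem~\ref{thm:duality} also gives $\|d\|\le\|r\|$, so $(w^k)$ is Cauchy. Its limit lies in the closed set $G$ and has zero residual. Uniqueness and the left inequality follow from Lemma~\ref{lem:error}. Finally, $n(z)$ is bounded on the compact set $\{z:\chi(z,K_i)\ge\sigma/2\}$.
\end{proof}

\section{A Fredholm alternative for splitting}\label{sec:fredholm}

Fix regions $K_i$ with poles $p_i$, and a subspace $V_0\subset\R^m$. An \emph{instance} is problem \eqref{P} with all $\H_i$ equal to some real Hilbert space $\H$, with $A_i\in\Cl(K_i,p_i)$, and with
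\[
V=V_0\otimes\H=\Big\{x\in\H^m:\sum\nolimits_ic_ix_i=0\text{ for all }c\in V_0^\perp\Big\}.
\]
This includes \eqref{sum} and networks governed by Kirchhoff's laws.

\begin{definition}[Separation]
The regions are \emph{separated} if, for $\H=\R^{2m}$, the only $e\in W$ with $\ty(e_i)\subset K_i$ for all $i$ is $e=0$.
\end{definition}

\begin{remark}
For \eqref{sum}, the blocks of $e\in W$ are $(x,u_i)$ with $\sum_iu_i=0$. Treating $x=0$ and $x\ne0$ separately shows that separation amounts to two conditions. First, at most one $K_i$ contains $\infty$. Second, there are no finite $z_i\in K_i$ with
\[
\sum\nolimits_i\re z_i=0\qquad\text{and}\qquad 2\max_i|\im z_i|\le\sum\nolimits_i|\im z_i| .
\]
The last inequality says that the parts of the $u_i$ orthogonal to $x$ can close up into a polygon. For $m=2$, separation is simply $K_1\cap(-K_2)=\emptyset$.
\end{remark}

\begin{theorem}[Fredholm alternative]\label{thm:main}
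Suppose that no $K_i$ has holes. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The regions are separated.
\item Every instance has at most one solution.
\item Every instance has at least one solution.
\item There are a number $N$ and a deterministic method which, for every instance and from every $w\in G$, computes $w^+\in G$ with $\|r(w^+)\|\le\frac12\|r(w)\|$ using at most $N$ calls.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that (a) fails for some $e\ne0$, and let $\H=\R^{2m}$. By Lemma~\ref{lem:geom}(ii), choose for each $i$ a point $z_i\in K_i$ and a complex structure with $\ell_{z_i}e_i=0$. The subspace $\ker\ell_{z_i}$ is the graph of an operator with SRG $\{z_i,\bar z_i\}$. This operator lies in $\Cl(K_i,p_i)$ because $z_i\ne p_i$. Both $0$ and $e$ solve the resulting instance, so (b) fails.

The subspaces $G$ and $W$ each have half the dimension of the ambient space, and they meet nontrivially. Hence some $h\ne0$ is orthogonal to $G+W$. The instance with graph $G+h$ has residual norm at least $\|h\|$ everywhere, so (c) and (d) fail.

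Now suppose (a). By compactness of the unit sphere of $W$, Assumption~\ref{ass} holds for $\H=\R^{2m}$. It then holds for every $\H$ with the same $\sigma$, since the components of any $e$ span at most $2m$ dimensions. Lemma~\ref{lem:error} gives (b). Theorem~\ref{thm:conv} gives (c) and (d) in even and infinite dimensions.

It remains to treat odd dimensions. Let $N_0$ bound the number of calls in one block update. Suppose first that $\dim\H\ge4+2N_0$. We build the complex structure as the update proceeds. Begin with a four-dimensional subspace $E$ containing the components of $r_i$ and $w_i^k$, and apply Lemma~\ref{lem:geom}(iii) in $E$. After each call, add an orthogonal plane to $E$ so that it contains both components of the answer, and give that plane any complex structure. The proofs of Lemma~\ref{lem:cont} and Theorem~\ref{thm:duality} use only vectors of $E$. They remain valid, and so does the proof of Theorem~\ref{thm:conv}.

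Suppose finally that $\dim\H<4+2N_0$, and let $O:\H^m\to G$ collect the call maps. By Lemma~\ref{lem:error}, $r\circ O:\H^m\to W^\perp$ is bi-Lipschitz, with constants independent of the instance. The two spaces have equal dimension. The image is therefore closed and, by invariance of domain, open. So a solution exists. Its preimage under $O$ lies within $2\|r(w)\|/\sigma$ of $O^{-1}w$. Evaluating $r\circ O$ on a sufficiently fine net of this ball halves the residual. The size of the net is bounded because the dimension is.
\end{proof}

\subsection{Regions with holes}

Some hypothesis on holes is necessary. The unilateral shift $S$ on $\ell^2$ has its SRG in the unit circle, and the constant map $-b$ has SRG $\{0\}$. These sets are disjoint, yet $Sx=b$ need not be solvable. For differentiable operators, this turns out to be the only kind of obstruction.

Let $K^\circ$ consist of $K$ and all points that are separated from the pole by a circle contained in $K$ and orthogonal to $\Rh$. Then $K\subset K^\circ\subset\widehat K$. The set $K^\circ$ is closed, because a limit of such circles is another such circle or a point of $K$.

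We use two classical results.
\begin{itemize}
\item Brickman's theorem \cite{Bk}: two quadratic forms map the unit sphere of a real inner product space of dimension at least three onto a convex subset of $\R^2$.
\item Ekeland's principle \cite{Ek}: if $f\ge0$ is continuous on a Hilbert space and $\varepsilon>0$, then some $y$ satisfies $f(y')\ge f(y)-\varepsilon\|y'-y\|$ for all $y'$.
\end{itemize}

\begin{theorem}\label{thm:holes}
Let the regions be arbitrary. Every instance with G\^ateaux differentiable call maps has a solution if and only if $K_1^\circ,\dots,K_m^\circ$ are separated.
\end{theorem}
\begin{proof}
($\Rightarrow$). Suppose that $0\ne e\in W$ has $\ty(e_i)\subset K_i^\circ$ for all $i$. Embed $\R^{2m}$ in $\H=\ell^2$, and define $h\in W^\perp$ by $h^\flat=e$. It suffices to find linear $A_i\in\Cl(K_i,p_i)$ with $\gra A_i\perp h_i$, since then $G+h$ misses $W$.

If $\ty(e_i)\subset K_i$, take $\gra A_i=\ker\ell_z$, with $z$ and the complex structure given by Lemma~\ref{lem:geom}(iii) for $h_i$. Any $z\in K_i$ will do if $e_i=0$.

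Otherwise write $e_i=(a,b)$. Orthogonality means that $\langle a,u\rangle-\langle b,x\rangle=0$ on the graph. A real substitution applied to both pairs multiplies this expression by its determinant. We may therefore assume that $p_i=\infty$, that $K_i$ contains the unit circle, and that $\|b\|<\|a\|$. Write $a=a'+a''$ with $a'\perp a''$ and $\|a'\|=\|b\|$. Let $A_i$ be a linear isometry of $\H$ onto $(a'')^\perp$ with $A_ib=a'$. Then $\langle a,A_ix\rangle=\langle b,x\rangle$ for all $x$, as required.

($\Leftarrow$). In finite dimensions, Lemma~\ref{lem:error} and invariance of domain give a solution as above. So let $\dim\H=\infty$.

We first show that if $A\in\Cl(K,p)$ has a linear graph and $S$ is the closure of its SRG, then $\widehat S\subset K^\circ$. Following Pates \cite{Pa}, consider the map $z\mapsto(2\re z,|z|^2-1)/(|z|^2+1)$. It identifies conjugate pairs with points of the closed unit disc, and circles orthogonal to $\Rh$ with chords. It sends the type of a unit vector $(x,u)$ to $(2\langle x,u\rangle,\|u\|^2-\|x\|^2)$. By Brickman's theorem, the image of $S$ is convex.

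Let $z$ lie in a hole of $S$. Separating its image from that of $S$ by a line shows that the hole contains some $t\in\Rh$. Both arcs of $\Rh$ from $t$ to $p$ must meet $S$. By convexity, $S$ contains a circle orthogonal to $\Rh$ through a point of each arc. This circle separates the hole from $p$, so $z\in K^\circ$.

Now let $\sigma$ be the constant of Assumption~\ref{ass} for the regions $K_i^\circ$. Apply Ekeland's principle to $f=\|r\circ O\|$ with $\varepsilon=\sigma/4$, and put $w=O(y)$. The range $G_i'$ of the derivative $O_i'(y_i)$ is a linear graph in $\Cl(K_i,p_i)$, because its elements are limits of rescaled secants and $\ell_{p_i}O_i'(y_i)=I$. The filled closure of its SRG lies in $K_i^\circ$.

Theorem~\ref{thm:conv} thus applies to the affine graphs $w_i+G_i'$. It gives $d\in\prod_iG_i'$ with $r(w+d)=0$ and $\|d\|\le2f(y)/\sigma$. With $v=(\ell_{p_i}d_i)_i$, we have $\|v\|\le\|d\|$ and $f(y+tv)=(1-t)f(y)+o(t)$ as $t\downarrow0$. Hence $f(y)\le\varepsilon\|v\|\le f(y)/2$, and $w$ is a solution.
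\end{proof}

For operators that need not be differentiable, separation of the $\widehat K_i$ is thus sufficient for existence, and separation of the $K_i^\circ$ is necessary.

\section{Applications to two operators}\label{sec:applications}

\subsection{Feedback loops}

\begin{corollary}\label{cor:feedback}
Let $F_1,F_2:\H\to\H$ be Lipschitz. Let $S_i$ be the closure of $\SRG(F_i)$ together with the bounded components of its complement. If $z_1z_2\ne-1$ for all $z_1\in S_1$ and $z_2\in S_2$, then $I+F_2\circ F_1$ is a bijection of $\H$ with Lipschitz inverse.
\end{corollary}
\begin{proof}
The equation $v+F_2(F_1v)=b$ is problem \eqref{P} for the sum of $F_1^{-1}\in\Cl(1/S_1,0)$ and $F_2-b\in\Cl(S_2,\infty)$. These regions have no holes, and $(1/S_1)\cap(-S_2)=\emptyset$. Theorem~\ref{thm:main} gives a unique solution. Solutions for $b$ and $b'$ give points of $\gra F_1^{-1}\times\gra F_2$ whose residuals are at distance $\|b-b'\|/\sqrt2$. Lemma~\ref{lem:error} then gives the Lipschitz bound.
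\end{proof}

For $\H=L_2$, this is incremental stability of the feedback loop. The hypothesis is weaker than that of \cite[Corollary~1]{CKFS}. Indeed, separation along their homotopy implies that $-1$ is not a product of points of the closed star-shaped hulls of the two SRGs about $0$, and these hulls contain $S_1$ and $S_2$.

\subsection{Interlocking regions}\label{sec:example}

We measure distances in the hyperbolic metric of the upper half-plane. Let $\Gamma$ be the circle of radius $2$ about $i$, with a short open arc removed whose endpoints are at distance $1$. Let $K$ be the closed $\frac1{10}$-neighbourhood of $\Gamma$, and let $L$ be the closed disc of radius $1$ about $i$. Add the mirror image to each set. The regions are disjoint and have no holes, so Theorem~\ref{thm:main} applies to $K_1=K$ and $K_2=-L$, with any poles.

A single operator can trace all of $\Gamma$. Let $\zeta:\R\to\Gamma$ be onto and $\varepsilon$-Lipschitz in the Euclidean metric. On a complex Hilbert space, set $A_1x=\zeta(\log\|x\|)x$ and $A_10=0$. For $\|x\|\ge\|x'\|>0$,
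\[
\big\|A_1x-A_1x'-\zeta(\log\|x\|)(x-x')\big\|\le\varepsilon\|x'\|\log\frac{\|x\|}{\|x'\|}\le\varepsilon\|x-x'\| .
\]
Hence $\Gamma\subset\SRG(A_1)\subset K$ for small $\varepsilon$. For $-A_2$, take any operator in the class with SRG equal to $L$.

No family of inequalities \eqref{quad} certifies this pair. Each one defines a hyperbolically convex set, and $i$ lies both in $L$ and in the convex hull of $\Gamma$. Every such inequality that holds for $A_1$ or $A_2$ therefore holds for the corresponding member of the pair $x\mapsto ix+b$, $x\mapsto-ix$. For $b\neq0$, that pair has no solution.

No continuous motion of $L$ by real M\"obius maps frees it from $K$ either. Its centre would have to cross the circle of radius $2$, every point of which is within distance $1$ of $\Gamma$. In particular, $\tau L$ meets $K$ for some $\tau\in(0,1)$.

\subsection{The number of calls}

Consider \eqref{sum} with $m=2$, and write $K=K_1$, $L=-K_2$, $p=p_1$ and $q=-p_2$. Suppose that $K$ and $L$ are disjoint, connected and without holes, and that neither is a single point. Their complements are then simply connected. Let $d_K$ and $d_L$ be the hyperbolic distances of curvature $-1$ on these complements, and define $\kappa>1$ by
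\[
\log\kappa=\max\Big\{\max_{z\in L}d_K(p,z),\ \max_{z\in K}d_L(q,z)\Big\}.
\]

Call a scheme \emph{predetermined} if its queries and outputs are real linear combinations of components of earlier answers, with coefficients fixed in advance. This includes DR, Halpern iterations and over-relaxed DR with any fixed schedule, all started at $0$.

\begin{theorem}\label{thm:cost}
Under these hypotheses, consider guarantees of the form $\|w-w^*\|\le C_0e^{-n/c}\|w^*\|$ after $n\ge2$ calls, where $C_0$ depends only on the regions and poles.
\begin{enumerate}[label=(\roman*)]
\item A variant of Algorithm~\ref{alg} achieves $c\le C\kappa^{32}$ in all spaces of even or infinite dimension, with $C$ a universal constant.
\item Every predetermined scheme has $c\ge(\kappa-1)/2$, already on $\H=\R^2$.
\end{enumerate}
\end{theorem}

The proof uses the Green function $g_K=\log\coth(d_K(p,\cdot)/2)$, extended by zero on $K$, and two standard facts \cite{Ra}.
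\begin{itemize}
\item Koebe's theorem: if $\infty\in K$, the hyperbolic density at $z$ is at least $1/(2\dist(z,K))$.
\item The Bernstein--Walsh inequality: if $p=\infty$, then $|P(z)|\le e^{ng_K(z)}\max_K|P|$ for polynomials $P$ of degree at most $n$.
\end{itemize}
Item (ii) is the usual potential-theoretic bound for matrix iterations \cite{DTT}.

\begin{proof}
The problem is to intersect $\gra A_1$ with $\gra(-A_2)$. We may apply the same real substitution to both graphs. This preserves $\kappa$ and affects only $C_0$.

(i). The function $g_K+g_L$ is superharmonic off $K\cup L$, and it is at least $g_0=\log\frac{\kappa+1}{\kappa-1}$ on $K\cup L$. By the minimum principle, $\max\{g_K,g_L\}\ge g_0/2$ everywhere. Since $\coth(g_0/4)\le2\coth(g_0/2)=2\kappa$, every $z\in\Ch$ satisfies
\begin{equation}\label{cover}
d_K(p,z)\le\log(2\kappa)\qquad\text{or}\qquad d_L(q,z)\le\log(2\kappa).
\end{equation}

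Being connected and symmetric, both regions meet $\Rh$. Normalize so that $\infty\in K$, $0\in L$ and $\min_K|z|=1$. Put $R=\max_L|z|$ and $M=4\kappa^4$. By Koebe's theorem, $d_K(z,z')\le\frac17$ implies
\[
|z'-z|\le(e^{2/7}-1)\dist(z,K)\le\tfrac13\dist(z,K).
\]
Thus $n(z)\le\lceil7d_K(p,z)\rceil$. The same bound holds for $L$, using steps of the second kind.

Suppose that the first inequality in \eqref{cover} holds. Then $d_K(0,z)\le\log(2\kappa^2)$. Koebe's theorem gives $|k|/M\le|z-k|\le M|k|$ for every finite $k\in K$. Hence $|z|\le M+1$ and $\chi(z,K)\ge1/(3M^2)$. In particular, $R\le2M$.

If $R\ge\frac14$, the map $z\mapsto R/z$ distorts $\chi$ by a factor of at most $2M$. The same argument in this coordinate shows that the second inequality in \eqref{cover} implies $\chi(z,L)\ge1/(6M^3)$.

If $R<\frac14$, we use another cover. For $|z|\le\frac12$, comparison with the unit disc gives $d_K(p,z)\le\log(3\kappa)$ and $\chi(z,K)\ge\frac15$. For $|z|\ge\frac12$, comparison with $\{|z|>\frac14\}$ gives the same bounds for $L$.

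In all cases, each $z$ is at chordal distance at least $1/(6M^3)$ from one of the regions, and is reached from the pole of that region in at most $\lceil7\log(3\kappa)\rceil$ steps. The two blocks of $r^\flat$ have equal norms and opposite types. Take $z\in\ty(r_1^\flat)$ and update only the block of the region just selected. This costs $O(\kappa^8)$ calls. Inequality \eqref{decrease} holds for any set of updated blocks, so $\|r\|^2$ is multiplied by at most $1-1/(144M^6)$. Calling both operators at $0$ gives $\|w^0-w^*\|=O(\|w^*\|)$, and Lemma~\ref{lem:error} completes the proof.

(ii). By symmetry, assume that $\kappa$ is attained at $z\in L$. Normalize so that $p=\infty$; then $z$ is finite and $g_K(z)=g_0$. On $\H=\C$, take $A_1x=\zeta x+z-\zeta$ with $\zeta\in K$, and $A_2x=-zx$. The solution has $x^*=1$ and does not depend on $\zeta$.

By induction, all components of the first $n$ answers are polynomials in $\zeta$ of degree at most $n$ that vanish at $\zeta=z$. The error $1-x$ of the output is therefore a polynomial $P(\zeta)$ with $P(z)=1$. By the Bernstein--Walsh inequality, $|P(\zeta)|\ge e^{-ng_0}$ for some $\zeta\in K$. Letting $n\to\infty$ gives $1/c\le g_0\le2/(\kappa-1)$.
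\end{proof}

\section{Conclusion}

For classes defined by regions without holes, the hypotheses that guarantee uniqueness are exactly those that guarantee existence and dimension-free linear convergence. The reason is that such a region constrains the normals of a graph as well as its secants. We have not tried to optimize the number of calls, which can be large when the complement of a region is long and narrow.

Two questions remain open. We do not know whether Theorem~\ref{thm:holes} holds without differentiability. Nor does our analysis give sublinear rates for regions that touch, as those of two merely monotone operators do. Problems with several stationary points, such as the regularized least absolute deviations problem of \cite{CCDL}, are not separated and need information beyond the SRG.

\begin{thebibliography}{99}\small
\bibitem{AKW} A.~Alacaoglu, D.~Kim and S.~J. Wright. Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity. arXiv:2402.05071, 2024.
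\bibitem{ADT} J.~H. Alcantara, M.~N. Dao and A.~Takeda. A splitting framework for composite semimonotone inclusions. arXiv:2608.16609, 2026.
\bibitem{BMW} H.~H. Bauschke, W.~M. Moursi and X.~Wang. Generalized monotone operators and their averaged resolvents. \emph{Math. Program.} 189, 2021.
\bibitem{Bk} L.~Brickman. On the field of values of a matrix. \emph{Proc. Amer. Math. Soc.} 12, 1961.
\bibitem{Br} F.~E. Browder. On the Fredholm alternative for nonlinear operators. \emph{Bull. Amer. Math. Soc.} 76, 1970.
\bibitem{CCDL} A.~Calcan, J.~Collard, A.~De~Marchi and S.~B. Lindstrom. Resolvent Moreau identities without monotonicity: theory and applications to Gabay duality, Douglas--Rachford and ADMM. arXiv:2605.18158, 2026.
\bibitem{CFS} T.~Chaffey, F.~Forni and R.~Sepulchre. Graphical nonlinear system analysis. \emph{IEEE Trans. Automat. Control} 68, 2023.
\bibitem{CKFS} T.~Chaffey, A.~Kharitenko, F.~Forni and R.~Sepulchre. A homotopy theorem for incremental stability. arXiv:2412.01580, 2024.
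\bibitem{CKS} C.~Chen, S.~Z. Khong and R.~Sepulchre. Soft and hard scaled relative graphs for nonlinear feedback stability. Preprint, 2025.
\bibitem{DP} M.~N. Dao and H.~M. Phan. Adaptive Douglas--Rachford splitting algorithm for the sum of two operators. \emph{SIAM J. Optim.} 29, 2019.
\bibitem{DTT} T.~A. Driscoll, K.-C. Toh and L.~N. Trefethen. From potential theory to matrix iterations in six steps. \emph{SIAM Rev.} 40, 1998.
\bibitem{Ek} I.~Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.} 47, 1974.
\bibitem{EPLP} B.~Evens, P.~Pas, P.~Latafat and P.~Patrinos. Convergence of the preconditioned proximal point method and Douglas--Rachford splitting in the absence of monotonicity. arXiv:2305.03605, 2023.
\bibitem{LYCM} H.~Lin, J.~Yang, S.~Chen and S.~Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.
\bibitem{Pa} R.~Pates. The scaled relative graph of a linear operator. arXiv:2106.05650, 2021.
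\bibitem{PR} R.~A. Poliquin and R.~T. Rockafellar. Tilt stability of a local minimum. \emph{SIAM J. Optim.} 8, 1998.
\bibitem{Ra} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{RHY} E.~K. Ryu, R.~Hannah and W.~Yin. Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. \emph{Math. Program.} 194, 2022.
\bibitem{Sp} J.~E. Spingarn. Partial inverse of a monotone operator. \emph{Appl. Math. Optim.} 10, 1983.
\bibitem{Za} E.~H. Zarantonello. The closure of the numerical range contains the spectrum. \emph{Pacific J. Math.} 22, 1967.
\end{thebibliography}

\end{document}
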